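# Approximability of distributionally robust total flow time scheduling under arbitrary norm regularizations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study distributionally robust scheduling of dependent jobs on identical parallel machines with the total flow time criterion, where the robust term may be any polynomial-time computable norm. Suppose that the mean duration of each job can deviate from its estimate by at most a fixed fraction $\kappa$. We show that the complexity of the problem is governed by the copies of $\ell_1$ contained in the norm. A family of norms on $\mathbb R^d$ admits a randomized polynomial-time approximation scheme if all its bounded-distortion copies of $\ell_1^r$ have $r=O(\log d)$. Under a nonuniform form of the gap exponential time hypothesis, no other family does. In particular, every $\ell_p$ norm with $p>1$ admits a scheme, whereas the $\ell_1$ formulation is NP-hard to approximate within some constant. This answers a question of Novak, Gnatowski and Sucha. When the norm is part of the input, we determine the approximation threshold, assuming $\mathrm P\ne\mathrm{NP}$. It is $1+\kappa/2$ for $\kappa\le1$ and $2-1/(1+\kappa)$ for $\kappa\ge1$.

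*Keywords:* scheduling, distributionally robust optimization, total flow time, approximation scheme, hardness of approximation

## 1. Introduction

Jobs that share data, hardware or operators seldom have independent durations, and their joint distribution is usually known only through estimates. Distributionally robust optimization (DRO) deals with this by minimizing the worst expected cost over a set of plausible distributions. For the total flow time, this amounts to adding a norm to the estimated cost. The modeler chooses the norm, and would like to know what the choice costs computationally.

Novak, Gnatowski and Sucha [19] raised this question for $\ell_p$ norms. They found the $\ell_1$ norm to be the most convenient one, solved it in polynomial time for a class of covariance matrices, and left its complexity for general covariance matrices open. We answer their question for all norms, at the level of approximation schemes. For general covariance matrices and bounded deviations, the picture is reversed: the presence of a large copy of $\ell_1$ is the only obstruction to a scheme.

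### 1.1. Problem statement

There are $n$ jobs $\mathcal J=\{1,\dots,n\}$, available at time zero, to be processed without preemption on $m$ identical machines. As in [6, 19], a schedule is a vector $\pi$ in which $\pi_j$ is the position of job $j$ counted from the end of its machine. We call $\pi_j$ the *level* of the job. It suffices to consider the set $\Pi$ of all permutations of
$$r=(\lceil 1/m\rceil,\lceil 2/m\rceil,\dots,\lceil n/m\rceil).$$
For processing times $\tilde p$, the total flow time is $\pi^\intercal\tilde p$.

An instance specifies estimated means $\mu>\mathbf 0$ and a matrix $A\in\mathbb Q^{d\times n}$, which is a scaled factor of the estimated covariance matrix. Given a norm $X$ on $\mathbb R^d$, the *regularized objective* is
$$\Phi(\pi)=\mu^\intercal\pi+\|A\pi\|_X. \tag{1.1}$$
The problem DR-PTFT($\ell_p$) of [19] minimizes $\Phi$ with $X=\ell_p$ and $A=\gamma_1\hat\Sigma^{1/2}$.

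### 1.2. Distributionally robust solution

Let $\mathcal B^*$ be the unit ball of the dual norm. Consider all distributions on $\mathbb R^n_+$ whose mean lies in $\mu+A^\intercal\mathcal B^*$. The worst expected total flow time over these distributions is
$$F(\pi)=\max_{w\in\mathcal U}w^\intercal\pi,\qquad \mathcal U=(\mu+A^\intercal\mathcal B^*)\cap\mathbb R^n_+. \tag{1.2}$$
We denote the problem of minimizing $F$ over $\Pi$ by DR($X$), and its optimal value by OPT.

For $X=\ell_2$ and $A=\gamma_1\hat\Sigma^{1/2}$, this is the problem DR-PTFT of [6, 19], with the Delage–Ye ambiguity set [8] and $\gamma_2\ge\gamma_1$. Indeed, every distribution in that set has its mean in $\mathcal U$, and every point mass in $\mathcal U$ belongs to the set.

We say that an instance has *relative deviation at most $\kappa$* if
$$\|Ae_j\|_X\le\kappa\mu_j\qquad\text{for all }j\in\mathcal J. \tag{1.3}$$
For $\ell_2$, the least such $\kappa$ is $\gamma_1$ times the largest coefficient of variation. Condition (1.3) holds with $\kappa=1$ exactly when $\mu+A^\intercal\mathcal B^*$ contains no negative processing times, and then $F=\Phi$. In general, only $F\le\Phi$ holds.

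**Example 1.** Take one machine, two jobs, $\mu=(1,1)$, $X=\ell_2$, and
$$A=\frac{\kappa}{\sqrt2}\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$
Both schedules have $\Phi=3+\kappa$ and $F=3+\min\{1,\kappa\}$. For $\kappa>1$, the regularizer charges for negative durations.

### 1.3. Contributions and paper organization

Our contributions are as follows.

1. For any computable norm and fixed $\kappa$, we give a randomized approximation scheme whose running time is exponential only in the dimension of the copies of $\ell_1$ in the norm, at any fixed accuracy (Section 3).
2. We prove that this dependence is necessary under a nonuniform gap exponential time hypothesis. This characterizes the families of norms that admit a polynomial-time scheme (Theorem 1, our main result).
3. We show that DR-PTFT($\ell_1$) is NP-hard to approximate within some constant even for $\kappa=1$, while every $p>1$ admits a scheme for fixed $\kappa$. For budgeted uncertainty, the boundary lies at a logarithmic budget, under the same hypothesis as in item 2 (Section 4.3).
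4. When the norm is part of the input, we find the exact approximation threshold as a function of $\kappa$, assuming $\mathrm P\neq\mathrm{NP}$. It equals $3/2$ for $\kappa=1$. Without a bound on $\kappa$, the threshold for DR($\ell_p$) is $2$ for every $p$ (Section 5).

Section 2 reviews related work, and Section 6 concludes the paper.

**Notation.** We write $[k]=\{1,\dots,k\}$, $s^+=\max\{s,0\}$ and $R=1+\kappa$. The vector $e_j$ is the $j$-th unit vector, and $\mathbf 1_Q$ is the indicator vector of a set $Q$. The average of the coordinates of $z$ is $\langle z\rangle$. The symbols $\sigma_1,\sigma_2,\dots$ denote independent uniform signs.

A family $(X_d)$ of norms on $\mathbb R^d$ is *computable* if the norm of a rational vector can be evaluated to $s$ bits in time polynomial in $s$ and the size of the vector, and $X_d$ is within a factor $2^{\mathrm{poly}(d)}$ of the Euclidean norm.

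## 2. Related work

### 2.1. Robust total flow time scheduling

Chang et al. [6] introduced DR-PTFT and derived the $\ell_2$ case of (1.1). Novak et al. [19] gave a pseudopolynomial algorithm for independent jobs and every fixed integer $p$. For $\ell_1$, they gave a sorting algorithm when $A\pi\ge\mathbf 0$ for all $\pi\in\Pi$, in which case the norm is linear on $\Pi$.

With a rectangular matrix $A$, the $\ell_1$ problem contains minimum linear arrangement [11], so NP-hardness alone is not surprising. We need more: a constant gap, a reduction of linear size, a symmetric positive semidefinite matrix, and bounded $\kappa$.

For explicitly listed scenarios on one machine, Mastrolilli et al. [17] gave a 2-approximation and proved hardness below $6/5$. The factor 2 comes from sorting the solution of a relaxation, as in [14], and applies to (1.2) as well. Kasperski and Zieliński [15] obtained the ratio $\min\{2,1/(1-\beta)\}$ for the conditional value at risk at level $\beta$. Uncertainty sets defined by general norms were studied by Bertsimas et al. [4].

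### 2.2. Geometry of norms and rounding

Our scheme rounds a fractional assignment at random, in the tradition of Arora et al. [1]. The error is bounded by symmetrization, as in Maurey's empirical method [20]. The link to $\ell_1$ is Elton's theorem [10], in the sharp form due to Mendelson and Vershynin [18]. A related connection between Banach space geometry and approximability, for the maximization of quadratic forms, appears in [5].

The gap between a zero and a large norm in Section 4 is analogous to the discrepancy gap of Charikar et al. [7]. The construction in Section 5.1 adapts the sunset coupling of Beiglböck and Juillet [3]. The hypergraph gap in Section 5.2 is a weak form of a theorem of Guruswami and Lee [13], and we include a short proof of it.

## 3. An approximation scheme for general norms

The formula (1.2) defines $F$ on all of $\mathbb R^n$. This function is convex, positively homogeneous and nondecreasing. It satisfies
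$$\mu^\intercal z\le F(z)\le\mu^\intercal z+\|Az\|_X\quad(z\in\mathbb R^n),\qquad F(z)\le R\,\mu^\intercal z\quad(z\ge\mathbf 0). \tag{3.1}$$
By the minimax theorem, $F(z)=\min\{\Phi(z'):z'\ge z\}$. Since $\Phi(z')\ge\mu^\intercal z'$, the vector $z'$ can be confined to a box. Hence, for a computable norm, the ellipsoid method [12] minimizes $F$ over the transportation polytopes used below to any precision in polynomial time.

### 3.1. The $\ell_1$-dimension of a norm

**Definition ($\ell_1$-dimension).** For $t>0$, let $D_t(X)$ be the largest number of vectors $v_i$ in the unit ball of $X$ such that
$$\Big\|\sum_i a_iv_i\Big\|_X\ge t\sum_i|a_i|\qquad\text{for all real }a_i. \tag{3.2}$$

The algorithm depends on the norm through the quantity
$$\rho_X(k)=\max_{\|v_1\|_X,\dots,\|v_k\|_X\le1}\ \frac1k\,\mathbb E\Big\|\sum_{i=1}^k\sigma_iv_i\Big\|_X .$$
Clearly, $\rho_X(k)<t$ implies $D_t(X)<k$. The converse is the following published result.

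**Lemma 1** ([10, 18]). *There is an absolute constant $c_0>0$ such that $\rho_X(k)\ge\delta$ implies $D_{c_0\delta}(X)\ge(c_0\delta)^2k$.*

We also need a weighted version of the bound that defines $\rho_X$.

**Lemma 2.** *If $\|v_j\|_X\le1$ and $0\le\xi_j\le b$ for all $j$, then*
$$\mathbb E\Big\|\sum_j\sigma_j\xi_jv_j\Big\|_X\le\rho_X(k)\Big(\sum_j\xi_j+kb\Big).$$

*Proof.* Let $q=k\lceil\sum_j\xi_j/(kb)\rceil$. The left-hand side is convex in $\xi$. The vector $\xi$ lies in the polytope $\{z\in[0,b]^n:\sum_j z_j\le qb\}$, whose vertices are the vectors $b\mathbf 1_Q$ with $|Q|\le q$. Splitting $Q$ into $q/k$ groups of size at most $k$ bounds the value at each vertex by $bq\rho_X(k)$. □

### 3.2. Merging schedules

In the rest of this section, the jobs are ordered so that $\mu_1\ge\dots\ge\mu_n$. Then $L=\mu^\intercal r$ is the optimal nominal cost, and $L\le\mathrm{OPT}\le RL$. Since $r_i+r_{j+1-i}\ge r_j$ for $i\le j$, we have $L\ge\mu_j\sum_{i\le j}r_i\ge\mu_j jr_j/2$. Thus
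$$\mu_jr_j\le 2L/j. \tag{3.3}$$
Fix $\varepsilon\le1/4$ with $1/\varepsilon$ an integer, and put $u_j=(1+1/\varepsilon)r_j$.

**Lemma 3.** *Let $I\subseteq\mathcal J$, and let $y_j$, $j\in I$, be positive integers with $|\{j\in I:y_j\le l\}|\le ml$ for every integer $l\geq 1$. Then one can find in polynomial time $\pi\in\Pi$ such that $\pi\le u$ and $\pi_j\le(1+\varepsilon)y_j$ for all $j\in I$.*

*Proof.* Put $z_j=\min\{(1+\varepsilon)y_j,u_j\}$ for $j\in I$, and $z_j=u_j$ otherwise. For every $s\ge0$,
$$|\{j:z_j\le s\}|\le m\Big\lfloor\frac{s}{1+\varepsilon}\Big\rfloor+m\Big\lfloor\frac{\varepsilon s}{1+\varepsilon}\Big\rfloor\le m\lfloor s\rfloor .$$
Hence the $i$-th smallest coordinate of $z$ is at least $\lceil i/m\rceil$. Give level $\lceil i/m\rceil$ to the corresponding job. □

Applied to an optimal schedule, the lemma gives $\pi^\circ\in\Pi$ with
$$\pi^\circ\le u,\qquad F(\pi^\circ)\le(1+\varepsilon)\mathrm{OPT}. \tag{3.4}$$

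### 3.3. The algorithm

The idea is to guess the contribution $\mu_j\pi_j^\circ$ of every job up to an additive error $L/k$. By (3.3), there are few such guesses. Random rounding then perturbs $A\pi$ by a sum of small independent vectors, which is controlled by $\rho_X(k)$.

Given an integer $k\ge1$, set
$$b=L/k,\qquad K=2k(1+1/\varepsilon),\qquad H=\lceil\varepsilon^{-4}\ln(4\varepsilon^{-4})\rceil .$$
Jobs $j\le H$ are *heavy*, and the other jobs are *light*.

**Algorithm 1: Guess, round and merge**

1. Enumerate all choices of levels $l_j\le u_j$ for the heavy jobs, together with all $g\in\mathbb Z_+^n$ such that $\sum_jg_j\le2Rk$ and $g_j=0$ for $j>K$.
2. For each choice, allow level $l$ for job $j$ if $l\le u_j$ and $\lfloor\mu_jl/b\rfloor=g_j$. For a heavy job, also require $l=l_j$. Consider the fractional assignments $(z_{jl})$ of jobs to allowed levels with $\sum_lz_{jl}=1$ and $\sum_jz_{jl}\le m$, and let $x_j=\sum_l lz_{jl}$. Minimize $F(x)$ over all choices and all such assignments, within additive error $\varepsilon L$.
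3. Draw independent levels $Y_j$ with $\mathbb P[Y_j=l]=z_{jl}$.
4. Discard every light job independently with probability $\varepsilon^2$. Let $Z_l$ be the number of remaining jobs with $Y_j\le l$, and let $\Delta=\max_l(Z_l-ml)^+$. Discard $\Delta$ further light jobs, those with the smallest $Y_j$.
5. Apply Lemma 3 to the remaining jobs with $y=Y$, and return the schedule $\pi$.

**Proposition 1.** *For every computable norm and every instance with relative deviation at most $\kappa$, Algorithm 1 returns a schedule with*
$$\mathbb E F(\pi)\le\big(1+7\kappa\rho_X(k)+10R\varepsilon\big)\mathrm{OPT}.$$
*Its running time is $\exp\big(O((Rk+H)\log(1/\varepsilon))\big)$ times a polynomial in the input size.*

*Proof.* We first treat the enumeration, then the rounding error, and finally the discarded jobs.

*Enumeration.* The heavy jobs have at most $((1+1/\varepsilon)H)^H$ choices. With $G=\lceil2Rk\rceil$, the number of vectors $g$ is at most $\binom{K+G}{G}\le(e(2+1/\varepsilon))^G$. This gives the running time.

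Consider the choice $l_j=\pi_j^\circ$ and $g_j=\lfloor\mu_j\pi_j^\circ/b\rfloor$. For $j>K$, inequality (3.3) gives $\mu_j\pi_j^\circ\le\mu_ju_j<b$, so $g_j=0$. Also, $\sum_jg_j\le F(\pi^\circ)/b\le2Rk$. This choice is therefore enumerated, and (3.4) yields
$$F(x)\le(1+2\varepsilon)\mathrm{OPT}. \tag{3.5}$$

*Rounding error.* Write $\mu_jY_j=bg_j+\xi_j$, where $0\le\xi_j<b$. Let $v_j=Ae_j/(\kappa\mu_j)$, so that $\|v_j\|_X\le1$. Then
$$A(Y-x)=\kappa\sum_j(\xi_j-\mathbb E\xi_j)v_j .$$
Let $\xi'$ be an independent copy of $\xi$. By Jensen's inequality and the symmetry of each $\xi_j-\xi_j'$,
$$\mathbb E\|A(Y-x)\|_X\le\kappa\,\mathbb E\Big\|\sum_j\sigma_j(\xi_j-\xi_j')v_j\Big\|_X\le2\kappa\,\mathbb E\Big\|\sum_j\sigma_j\xi_jv_j\Big\|_X .$$
By Lemma 2, the last expression is at most $2\kappa\rho_X(k)(\mu^\intercal x+L)$. We have $F(Y)\le F(x)+F(Y-x)$ and $\mathbb EY=x$. Hence (3.1) and (3.5) give
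$$\mathbb EF(Y)\le\big(1+2\varepsilon+4(1+\varepsilon)\kappa\rho_X(k)\big)\mathrm{OPT}. \tag{3.6}$$

*Discarded jobs.* The levels of the heavy jobs are deterministic. Let $h_l$ of them be at most $l$, and put $c_l=ml-h_l\ge0$. For every $l$, the last operation in step 4 removes either $\Delta$ of the jobs counted by $Z_l$, or all the light ones. In both cases at most $ml$ remain, so Lemma 3 applies.

Put $\theta=\varepsilon^2$. The variable $Z_l-h_l$ is a sum of independent indicators with mean at most $(1-\theta)c_l$. Since $e^\theta(1-\theta)\le1-\theta^2/2$,
$$\mathbb Ee^{\theta(Z_l-ml)}\le\exp\big(((e^\theta-1)(1-\theta)-\theta)c_l\big)\le e^{-\theta^2c_l/2}.$$
Among levels with the same value of $c_l$, the largest one maximizes $Z_l-ml$, because $Z_l-h_l$ is nondecreasing in $l$. So one level for each value suffices, and
$$\mathbb Ee^{\theta\Delta}\le1+\sum_{c\ge0}e^{-\theta^2c/2}\le4\theta^{-2}.$$
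By Jensen's inequality, $\mathbb E\Delta\le\theta^{-1}\ln(4\theta^{-2})\le\varepsilon^2H$.

Let $Q$ be the set of all discarded jobs. A light job has $\mu_jr_j\le2L/H$ by (3.3), and hence
$$\mathbb E\sum_{j\in Q}\mu_ju_j\le\frac2\varepsilon\Big(\varepsilon^2L+\frac{2L}{H}\,\mathbb E\Delta\Big)\le6\varepsilon L .$$
Lemma 3 and (3.1) give $F(\pi)\le(1+\varepsilon)F(Y)+R\sum_{j\in Q}\mu_ju_j$. Taking expectations and using (3.6) with $\varepsilon\le1/4$ completes the proof. □

## 4. Complexity of norms that contain $\ell_1$

We now show that a copy of $\ell_1^n$ can encode a satisfiability problem with $\Omega(n)$ clauses. Call a 3-CNF formula with $N$ clauses *$\eta$-unsatisfiable* if every assignment violates at least $\eta N$ clauses. By the PCP theorem [2], for some $\eta>0$ it is NP-hard to distinguish satisfiable formulas from $\eta$-unsatisfiable ones.

### 4.1. Schedules in the kernel of a covariance matrix

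**Lemma 4.** *Fix $m\ge1$ and $\eta\in(0,1]$. From a 3-CNF formula with $N$ clauses, one can construct in polynomial time a rational symmetric positive semidefinite matrix $S$ of order $n=O(mN/\eta)$, with $\|Se_j\|_1\le1$ for all $j$, such that:*

1. *if the formula is satisfiable, then $S\pi=\mathbf 0$ for some $\pi\in\Pi$;*
2. *if it is $\eta$-unsatisfiable, then $\|S\pi\|_1\ge10^{-8}\eta^2\,\mathbf 1^\intercal\pi$ for all $\pi\in\Pi$.*

*Proof.* We first encode the formula as a quadratic form on sign vectors. We then replace each sign by a group of jobs that runs through the schedule either upwards or downwards.

*Sign vectors.* Repeat every clause $m$ times. Let $\mathcal V$ contain six indices for each resulting clause: its three literal occurrences, two slack indices and one reference index. Thus $\nu=|\mathcal V|=mq$ with $q=6N$.

Partition $\mathcal V$ into classes. The occurrences of each variable form a class, all reference indices form a class, and each slack index is a singleton. Let $E$ be the orthogonal projection that averages over the classes.

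For a clause $C$, let $f_C\in\mathbb R^{\mathcal V}$ be supported on its six indices. Its entries are the signs of the literals on the occurrences, $+1$ on the slack indices, and $-1$ on the reference index. Define
$$G=I-E+\frac16\sum_Cf_Cf_C^\intercal .$$
This is a sum of two orthogonal projections, so $0\preceq G\preceq2I$. Its absolute row sums are at most 3.

If the formula is satisfiable, then $Gs=\mathbf 0$ for some $s\in\{\pm1\}^{\mathcal V}$. To see this, put the truth values on the occurrences and $+1$ on the references. The signed literal sum of a clause is $-1$, $1$ or $3$, and the two slack signs can complete it to $1$.

If the formula is $\eta$-unsatisfiable, then
$$s^\intercal Gs\ge\eta\nu/9\qquad\text{for all }s\in\{\pm1\}^{\mathcal V}. \tag{4.1}$$
Indeed, replacing $s$ by $-s$ if necessary, assume that the average of $s$ on the references is nonnegative. Give each class the sign of its average, with zero counted as positive. This defines a truth assignment. Consider a clause $C$ that it violates. If an occurrence or the reference of $C$ disagrees with the sign of its class, that index contributes at least 1 to $\|s-Es\|_2^2$. Otherwise $f_C^\intercal s\le-2$, and the clause contributes at least $2/3$ to $s^\intercal Gs$. Summing over the violated clauses gives (4.1).

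*Jobs.* Let $M$ be the least even integer with $M\ge720/\eta$. The set of jobs is $\mathcal V\times[M]$. Thus $n=\nu M$, and there are $\Lambda=qM$ levels. Let
$$a_i=(2i-M-1)/M\quad(i\in[M]),\qquad P=aa^\intercal/\|a\|_2^2 .$$
Then $\langle a\rangle=0$, $\langle|a|\rangle=1/2$ and $\langle a^2\rangle=(1-M^{-2})/3\ge1/4$.

Fix a map $o:\mathcal V\to[q]$ that takes each value $m$ times, and put $y_{v,i}=q(M-1)/2+o(v)$. For a sign vector $s$, let
$$\pi^s=y+\tfrac\Lambda2\,s\otimes a .$$
Its entry at $(v,i)$ is $q(i-1)+o(v)$ if $s_v=1$, and $q(M-i)+o(v)$ otherwise. Hence $\pi^s\in\Pi$. Define
$$B=I\otimes(I-P)+G\otimes P,\qquad T=I-\frac{y\mathbf 1^\intercal}{\mathbf 1^\intercal y},\qquad S=\frac1{54}T^\intercal BT .$$

The absolute row sums of $P$ are at most 2, so those of the symmetric matrix $B$ are at most 9. The absolute column sums of $T$ are at most 2. Its absolute row sums are at most 3, because $\max y\le2\langle y\rangle$. Thus $\|Se_j\|_1\le1$.

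Every $\pi\in\Pi$ has $\mathbf 1^\intercal\pi=\mathbf 1^\intercal y$, and so $T\pi=\pi-y$. If $Gs=\mathbf 0$, then $BT\pi^s=\mathbf 0$. This proves the first claim.

*Unsatisfiable formulas.* Take any $\pi\in\Pi$, and let
$$Z=\frac{2(\pi-y)}{\Lambda},\qquad Z^0=\frac{2\pi-(\Lambda+1)\mathbf 1}{\Lambda}.$$
Then $\langle|Z^0|\rangle=1/2$ and $\langle(Z^0)^2\rangle\le1/3$. The entries of $Z-Z^0$ depend only on $v$ and are at most $1/M$ in absolute value.

Decompose $Z=x\otimes a+W$, where $x\otimes a=(I\otimes P)Z=(I\otimes P)Z^0$, and let $\omega=\langle W^2\rangle^{1/2}$. A projection does not increase the Euclidean norm, so
$$\langle x^2\rangle\le(1-M^{-2})^{-1}\le1+1/M .$$
The triangle inequality gives $\frac12\langle|x|\rangle\ge\frac12-\frac1M-\omega$. For the sign vector $s$ of $x$, it follows that
$$\langle(x-s)^2\rangle=\langle x^2\rangle-2\langle|x|\rangle+1\le5/M+4\omega .$$
If $\omega\le\eta/576$, the right-hand side is at most $\eta/72$. In that case, (4.1) and $G\preceq2I$ give
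$$(x^\intercal Gx/\nu)^{1/2}\ge\sqrt\eta/3-\sqrt\eta/6=\sqrt\eta/6 .$$
Therefore, whatever the value of $\omega$,
$$Z^\intercal BZ/n=\omega^2+\langle a^2\rangle\,x^\intercal Gx/\nu\ge(\eta/576)^2 .$$
Finally,
$$\|S\pi\|_1\ge\frac{\pi^\intercal S\pi}{\Lambda}=\frac{\Lambda}{216}Z^\intercal BZ\ge10^{-8}\eta^2n\Lambda,$$
and $n\Lambda\ge\mathbf 1^\intercal\pi$. □

### 4.2. The dichotomy

To rule out schemes for slowly growing $\ell_1$-dimension, we use the gap exponential time hypothesis [9, 16] in the following form.

**Hypothesis (G).** *There are $\eta,\lambda>0$ such that, for all sufficiently large $N$, no Boolean circuit of size $2^{\lambda N}$ distinguishes satisfiable from $\eta$-unsatisfiable 3-CNF formulas with $N$ clauses.*

This form is nonuniform and concerns all large $N$. We need both features because the copies of $\ell_1$ in an arbitrary family may be hard to find and may occur only in rare dimensions.

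**Theorem 1.** *Fix a rational $\kappa>0$ and a computable family of norms $(X_d)$. Consider DR($X_d$) on instances with relative deviation at most $\kappa$.*

1. *If $D_t(X_d)=O(\log d)$ for every fixed $t>0$, then the problem has a randomized polynomial-time approximation scheme, with $m$ part of the input.*
2. *Otherwise, under Hypothesis (G), there is $\delta>0$ such that no randomized polynomial-time algorithm has ratio $1+\delta$, even for $m=1$.*
3. *Suppose that, for some fixed $t>0$, one can construct in time $\mathrm{poly}(n)$ a dimension $d$ and $n$ rational vectors in the unit ball of $X_d$ that satisfy (3.2). Then, for every fixed $m$, some ratio $1+\delta$ is NP-hard to achieve.*

*Proof.* For the first claim, let $1+\delta$ be the required ratio. Take $\varepsilon\le\delta/(40R)$ and $t=c_0\delta/(28\kappa)$. Given an upper bound $D$ on $D_t(X_d)$, let $k=\lfloor D/t^2\rfloor+1$. Lemma 1 gives $\rho_{X_d}(k)<\delta/(28\kappa)$, so the expected ratio in Proposition 1 is at most $1+\delta/2$. By Markov's inequality, the ratio is at most $1+\delta$ with probability at least $1/2$. The running time is $2^{O_{\delta,\kappa}(1+D)}$ times a polynomial, and we may take $D=O(\log d)$.

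For the other two claims, let $V$ be a matrix whose $n$ columns lie in the unit ball and satisfy (3.2). Take $S$ from Lemma 4, and set
$$\kappa'=\min\{\kappa,1\},\qquad\mu=\mathbf 1,\qquad A=\kappa'VS .$$
Then $\|Ae_j\|_X\le\kappa'$, so $F=\Phi$. The number $L=\mathbf 1^\intercal\pi$ is the same for all $\pi\in\Pi$, and
$$\begin{aligned}\mathrm{OPT}&=L&&\text{for a satisfiable formula,}\\ \mathrm{OPT}&\ge(1+10^{-8}\eta^2\kappa't)L&&\text{for an }\eta\text{-unsatisfiable formula.}\end{aligned} \tag{4.2}$$
With the PCP theorem, this proves the third claim.

For the second claim, suppose that $D_t(X_d)/\log d\to\infty$ along a sequence of dimensions. For each of them, choose $N=\Theta(D_t(X_d))$ so that Lemma 4 produces $n\le D_t(X_d)\le d$ jobs.

Let $v_i$ be vectors satisfying (3.2). Replace each by a rational vector within distance $t/4$ of $(1-t/4)v_i$. The new vectors have $\mathrm{poly}(d)$ bits, lie in the unit ball, and satisfy (3.2) with $t/2$. Hardwire them into the reduction.

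Suppose that a randomized polynomial-time algorithm had a ratio below the constant gap in (4.2). After amplifying it and fixing its random bits, we would obtain circuits of size $d^{O(1)}=2^{o(N)}$ for infinitely many $N$. This contradicts (G). □

### 4.3. Consequences for particular norms

Write $p^*=p/(p-1)$. The notation $\tilde O$ hides powers of $\log(1/\varepsilon)$ and constants depending on $p$ and $\kappa$.

**Corollary 1.** *Fix $p\in[1,\infty]$, rational if finite.*

1. *For every fixed $m$, DR-PTFT($\ell_1$) is NP-hard to approximate within $1+\delta$ for some absolute $\delta>0$. This holds even with $\mu=\mathbf 1$, $\gamma_1=1$ and relative deviation at most 1.*
2. *For $p>1$ and fixed $\kappa$, DR($\ell_p$) has a randomized polynomial-time approximation scheme. For finite $p$, ratio $1+\varepsilon$ takes time $\exp(\tilde O(\varepsilon^{-\max\{p^*,4\}}))$ times a fixed polynomial.*
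3. *For $1<p\le4/3$, this exponent is optimal up to logarithmic factors. Under (G), time $\exp(o(\varepsilon^{-p^*}))$ times a fixed polynomial is impossible.*
4. *With no bound on $\kappa$, it is NP-hard to minimize $\Phi$ within a factor $2^n$, for every $p$.*

*Proof.* For the first claim, use (4.2) with $V=I$, $t=1$ and $\hat\Sigma=S^2$, so that $\hat\Sigma^{1/2}=S$.

For the second, apply Proposition 1 with the standard bounds that follow from Khintchine's inequality and the maximal inequality for subgaussian variables:
$$\rho_{\ell_p}(k)\le\begin{cases}k^{-1/p^*}&1<p\le2,\\ \sqrt{p/k}&2\le p<\infty,\\ \sqrt{2\ln(2d)/k}&p=\infty.\end{cases}$$

For the third, the unit vectors of $\ell_p^n$ satisfy (3.2) with $t=n^{-1/p^*}$. Thus (4.2) gives a gap $1+\varepsilon$ with $\varepsilon^{-p^*}=\Theta(N)$.

For the fourth, take $A=4^nS$ and use $\|S\pi\|_p\ge\|S\pi\|_1/n$. □

Budgeted uncertainty corresponds to the norm $\|z\|_{(\Gamma)}$, the sum of the $\Gamma$ largest absolute coordinates of $z$ [4]. It interpolates between $\ell_\infty$ and $\ell_1$.

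**Corollary 2.** *Fix $\kappa>0$, and let the integer $\Gamma(d)\in[d]$ be computable in polynomial time. The norms $\|\cdot\|_{(\Gamma(d))}$ admit a randomized polynomial-time approximation scheme if $\Gamma(d)=O(\log d)$. Under (G), they admit none otherwise.*

*Proof.* The unit vectors show that $D_1\ge\Gamma$. Conversely, split each $v_i$ in the unit ball into its $\Gamma$ largest entries and the rest. The first part has $\ell_2$ norm at most 1, and the second has $\ell_\infty$ norm at most $1/\Gamma$. Using $\|z\|_{(\Gamma)}\le\sqrt\Gamma\|z\|_2$ and $\|z\|_{(\Gamma)}\le\Gamma\|z\|_\infty$, respectively, we obtain
$$\rho(k)\le\sqrt{\Gamma/k}+\sqrt{2\ln(2d)/k}.$$
Hence $D_t=O((\Gamma+\log d)/t^2)$, and Theorem 1 applies. □

## 5. The optimal ratio for an arbitrary norm

It remains to ask what can be guaranteed with no information about the norm. The answer is
$$\alpha(\kappa)=\begin{cases}1+\kappa/2&\kappa\le1,\\ 2-1/(1+\kappa)&\kappa\ge1.\end{cases}$$

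### 5.1. Rounding in convex order

Sorting a point $x\in\operatorname{conv}\Pi$ gives a schedule with $\pi\le2x$. The next lemma shows that, for separable nondecreasing convex costs, one can do as well as if each level were uniformly distributed between $0$ and $2x_j$.

**Lemma 5.** *Let $x\in\operatorname{conv}\Pi$, let $\varphi_1,\dots,\varphi_n$ be nondecreasing convex functions, and let $U$ be uniform on $[0,2]$. Then some $\pi\in\Pi$ satisfies*
$$\sum_j\varphi_j(\pi_j)\le\sum_j\mathbb E\varphi_j(Ux_j).$$

*Proof.* We construct a fractional assignment in which each job has a nondecreasing density up to a cutoff. We then compare each of these distributions with the uniform one.

*Construction.* Order the jobs so that $x_1\le\dots\le x_n$. Then $\sum_{i\le j}x_i\ge\sum_{i\le j}r_i$ for all $j$. We construct probability densities $g_j$ on $(0,\infty)$ and cutoffs $0=b_0\le b_1\le\dots\le b_n$ with the following properties:

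- $g_j$ is nondecreasing on $(0,b_j]$, vanishes beyond $b_j$, and $\int\lceil s\rceil g_j(s)\,ds=x_j$;
- the residual capacity $c_j=m-\sum_{i\le j}g_i$ is nonnegative and nondecreasing, and is a multiple of $g_j$ on $(0,b_j]$.

At step $j$, write $c=c_{j-1}$, where $c_0=m$. Let $\beta$ be the least number with $\beta\ge b_{j-1}$ and $\int_0^\beta c\ge1$. For $b\ge\beta$, the function
$$M(b)=\int_0^b\lceil s\rceil c(s)\,ds\Big/\int_0^bc(s)\,ds$$
is continuous and tends to infinity.

We claim that $M(\beta)\le x_j$. If $\beta=b_{j-1}$, then $c$ is a positive multiple of $g_{j-1}$ on $(0,\beta]$, so $M(\beta)=x_{j-1}\le x_j$. Otherwise $\int_0^\beta c=1$, which gives $m\beta=j$ and
$$\sum_{i<j}x_i+M(\beta)=m\int_0^{j/m}\lceil s\rceil\,ds=\sum_{i\le j}r_i\le\sum_{i\le j}x_i .$$
This proves the claim. Choose $b_j\ge\beta$ with $M(b_j)=x_j$, and let $g_j$ be the restriction of $c$ to $(0,b_j]$, normalized to have integral 1. Both properties are preserved.

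*Comparison.* Fix a job, and let $Y$ be the ceiling of a sample from $g_j$. Its mean is $x_j$, and its probabilities are nondecreasing on $1,\dots,B-1$, where $B=\lceil b_j\rceil$. With $\omega=\mathbb P[Y=B]$, it follows that $2x_j\ge(1+\omega)B$. We show that
$$\psi(s)=\mathbb E(Y-s)^+-\mathbb E(Ux_j-s)^+=\mathbb E(s-Y)^+-\mathbb E(s-Ux_j)^+$$
is nonpositive. This is clear for $s\le0$ and for $s\ge B$. For $B-1\le s\le B$, we have
$$\mathbb E(Ux_j-s)^+=\frac{(2x_j-s)^2}{4x_j}\ge\frac{(2x_j-B)(B-s)}{x_j}\ge\frac{2\omega}{1+\omega}(B-s)\ge\omega(B-s)=\mathbb E(Y-s)^+ .$$

For the remaining range, spread every atom $l<B$ of $Y$ uniformly over $[l-\frac12,l+\frac12]$. This replaces $\psi$ by a function $\bar\psi\ge\psi$ that agrees with $\psi$ at $0$ and at $B-\frac12$. On $[0,B-\frac12]$, the derivative of $\bar\psi$ is the new distribution function minus $s/(2x_j)$. This derivative is convex and vanishes at $0$, so it can change sign only from negative to positive. Thus $\bar\psi$ attains its maximum at an endpoint, where it is nonpositive.

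The means of $Y$ and $Ux_j$ are equal and $\psi\le0$. Hence $\mathbb E\varphi_j(Y)\le\mathbb E\varphi_j(Ux_j)$.

*Integrality.* The distributions of the variables $Y$ form a fractional assignment of jobs to levels with capacity $m$. By integrality of the transportation polytope, some integral assignment costs no more. Sorting the jobs by their assigned levels gives $\pi\in\Pi$ without raising any level. □

### 5.2. A hypergraph gap

As before, let $a_i=(2i-M-1)/M$ for $i\in[M]$.

**Lemma 6** (cf. [13]). *For every fixed $M\ge2$, it is NP-hard to distinguish the following two cases for a uniform hypergraph on $n$ vertices.*

- *Yes: there is a coloring $\chi$ with $M$ classes of equal size such that, on every hyperedge, the average of $a_{\chi(j)}$ is at most $2/M$ in absolute value.*
- *No: every set of at least $2n/M$ vertices contains a hyperedge.*

*Proof.* We reduce from Label Cover [2, 21]. An instance is a simple biregular bipartite graph with sides $\mathcal V$ and $\mathcal W$, with a map $\phi_{vw}$ from the left alphabet $[K]$ to the right alphabet on each edge. An edge is satisfied if its map sends the label of $v$ to the label of $w$. For every $s>0$, there are fixed alphabets for which it is NP-hard to distinguish whether all edges can be satisfied, or at most a fraction $s$ of them. Take $s<M^{-2}(M^3+1)^{-2}$.

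The vertices of the hypergraph are $\mathcal V\times[M]^K$. A *block* is a subset $T\subseteq[M]^K$ of density $1/M$. Its *list* consists of the label 1 and of all labels $i$ for which the average of $a_{\omega_i}$ over $\omega\in T$ exceeds $1/M$ in absolute value.

The functions $\omega\mapsto a_{\omega_i}$ are orthogonal and bounded by 1. By Bessel's inequality, the squares of their averages over $T$ sum to at most $M$. So every list has at most $M^3+1$ labels.

Create a hyperedge $\bigcup_{i=1}^M\{v_i\}\times T_i$ whenever $v_1,\dots,v_M$ are distinct neighbors of some $w$ and the lists of the blocks $T_i$ have pairwise disjoint images under the maps $\phi_{v_iw}$. There are polynomially many hyperedges.

Given a labeling $\lambda$ that satisfies all edges, color $(v,\omega)$ by $\omega_{\lambda(v)}$. In a hyperedge, all labels $\lambda(v_i)$ are mapped to $\lambda(w)$, so at most one of them belongs to the list of its block. The average over the hyperedge is therefore at most $2/M$ in absolute value.

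Now suppose that a set of density at least $2/M$ contains no hyperedge. For at least a fraction $1/M$ of the vertices $v\in\mathcal V$, the set contains $\{v\}\times T_v$ for some block $T_v$. Call these vertices good.

For each $w$, choose a maximal family of good neighbors whose lists have pairwise disjoint images. It has fewer than $M$ members. The union of their images has at most $M(M^3+1)$ labels and meets the image of the list of every good neighbor.

Label $w$ at random from this union, and label each good $v$ at random from its list. The expected fraction of satisfied edges is at least $M^{-2}(M^3+1)^{-2}>s$, which is impossible in the second case of Label Cover. □

Taking disjoint copies preserves both cases. We may therefore assume that $n$ is large and divisible by $mM$. Let $\Lambda=n/m$ and $\bar\pi=(\Lambda+1)/2$.

In the Yes case, schedule the vertices in the order of their colors, with color 1 on the lowest levels. Then $z_j=2(\pi_j-\bar\pi)/\Lambda$ is within $1/M$ of $a_{\chi(j)}$. Consequently,
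$$|z_j|\le1\ \text{ for all }j,\qquad\Big|\frac1{|e|}\sum_{j\in e}z_j\Big|\le\frac3M\ \text{ for every hyperedge }e. \tag{5.1}$$

### 5.3. The threshold

**Theorem 2.** *For every computable norm, DR($X$) with relative deviation at most $\kappa$ has a deterministic $(\alpha(\kappa)+\varepsilon)$-approximation, running in time polynomial in the input size and $\log(1/\varepsilon)$.*

*Conversely, fix a rational $\kappa>0$, an integer $m\geq1$ and $\varepsilon>0$. If the norm is given in the input by a linear program, then ratio $\alpha(\kappa)-\varepsilon$ is NP-hard to achieve.*

*Proof.* For the algorithm, find $x\in\operatorname{conv}\Pi$ with $F(x)\le(1+\varepsilon/2)\mathrm{OPT}$. Let $\theta=\max\{1,2-2/R\}$ and
$$\varphi_j(l)=\mu_j\big[R\,(l-\theta x_j)^+-(1-\kappa)^+(\theta x_j-l)^+\big].$$
These functions are convex and nondecreasing. Every $w\in\mathcal U$ satisfies $(1-\kappa)^+\mu\le w\le R\mu$, and hence
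$$F(\pi)\le\theta F(x)+\sum_j\varphi_j(\pi_j).$$
Minimize the last sum over $\Pi$, which is a linear assignment problem. We bound its optimum by Lemma 5.

- If $\kappa\le1$, then $\theta=1$ and $\mathbb E(U-1)^+=\mathbb E(1-U)^+=1/4$. The sum is at most $\frac\kappa2\mu^\intercal x$.
- If $\kappa\ge1$, then $\mathbb E(U-\theta)^+=(2-\theta)^2/4=R^{-2}$. The sum is at most $\mu^\intercal x/R$.

Since $\mu^\intercal x\le F(x)$, both cases give $F(\pi)\le\alpha(\kappa)F(x)$.

For the lower bound, take the hypergraph from Lemma 6, and let its vertices be the jobs. Let $\mathcal B^*$ consist of all $y\in[-1,1]^n$ with $|\mathbf 1^\intercal y|\le4n/M$ that can be written as
$$y=y'+\sum_e\lambda_e\mathbf 1_e,\qquad\|y'\|_1\le4n/M,\qquad\sum_e|\lambda_e|\,|e|\le n .$$
This is a centrally symmetric polytope with nonempty interior. It is therefore the dual ball of a norm, and that norm is evaluated by a linear program. Set $\mu=\mathbf 1$ and $A=\kappa I$. Condition (1.3) holds because $\mathcal B^*\subseteq[-1,1]^n$.

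In the Yes case, (5.1) gives, for every $y\in\mathcal B^*$,
$$y^\intercal\pi=\bar\pi\,\mathbf 1^\intercal y+\tfrac\Lambda2\,y^\intercal z\le11n\bar\pi/M .$$
Hence $\mathrm{OPT}\le(1+11\kappa/M)n\bar\pi$.

In the No case, take any $\pi\in\Pi$, and let $\beta=\min\{1/2,1/R\}$. Let $y$ equal $1$ on the $\lfloor\beta n\rfloor$ jobs with the highest levels, and $-\min\{1,1/\kappa\}$ on the others. Then $|\mathbf 1^\intercal y|\le2$.

Pack disjoint hyperedges greedily into each of these two sets of jobs. Fewer than $2n/M$ jobs of each set stay uncovered, so $y\in\mathcal B^*$. The vector $w=\mathbf 1+\kappa y$ is nonnegative and thus belongs to $\mathcal U$. As $n\to\infty$,
$$\frac{w^\intercal\pi}{n\bar\pi}\to1+\frac\kappa2\quad(\kappa\le1),\qquad\frac{w^\intercal\pi}{n\bar\pi}\to R\beta(2-\beta)=2-\frac1R\quad(\kappa\ge1).$$
Choosing $M$ large completes the proof. □

**Remark 1.** The argument with $\theta=2-2/R$ and $\varphi_j(l)=R\mu_j(l-\theta x_j)^+$ uses only that $\mathcal U$ contains $\mu$ and lies between $\mathbf 0$ and $R\mu$. The conditional value at risk at level $\beta$ over listed scenarios has this form with $R=1/(1-\beta)$, and its relaxation is a linear program. We obtain the ratio $1+\beta$, which improves the bound of [15] for unweighted jobs without precedence constraints.

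When $\kappa$ is unbounded, the limit $\alpha(\infty)=2$ is already attained by the $\ell_p$ norms.

**Corollary 3.** *Fix $p\in[1,\infty]$, rational if finite, and $m\geq 1$. With no bound on $\kappa$, DR($\ell_p$) has a 2-approximation, and ratio $2-\varepsilon$ is NP-hard for every $\varepsilon>0$. The lower bound holds with $A$ symmetric and positive definite, and hence for DR-PTFT with the Delage–Ye ambiguity set.*

*Proof.* The upper bound follows from Theorem 2, since every instance satisfies (1.3) with a $\kappa$ of polynomial bit length.

For the lower bound, take one job for each vertex and one for each of the $h\ge1$ hyperedges in Lemma 6. Let $N=n+h$ and $\tau=N^{-3}$. For $\lambda\in\mathbb R^h$ with $\sum_e\lambda_e=1$, define
$$w(\lambda)=\Big(\tau\mathbf 1+\sum_e\lambda_e\frac{\mathbf 1_e}{|e|},\ \ \tau\lambda\Big),$$
where the first part lists the vertex jobs. Let $\mu=w(\mathbf 1/h)$. Let $P$ be the orthogonal projection onto the subspace formed by the vectors $w(\lambda)-\mu$, and set $A=3P+\tau^2I$.

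The dual ball contains the unit ball of $\ell_1$ and lies in $[-1,1]^N$. If $\lambda$ is a unit vector, then $\|w(\lambda)-\mu\|_1\le3$, so $w(\lambda)\in\mathcal U$.

Conversely, every element of $\mathcal U$ has the form $w(\lambda)+\tau^2y$ with $\|y\|_\infty\le1$. Nonnegativity on the hyperedge jobs forces $\lambda_e\ge-\tau$, and so $\sum_e\lambda_e^+\le1+h\tau$. All levels are at most $N$. It follows that
$$F(\pi)=\max_e\frac1{|e|}\sum_{j\in e}\pi_j+O(1/N).$$

In the Yes case, schedule the vertex jobs as in (5.1) and put the hyperedge jobs on higher levels. The maximum is then at most $(1+3/M)\bar\pi$.

In the No case, the $2n/M$ vertex jobs with the highest levels contain a hyperedge. Each of them has level at least $(1-2/M)\Lambda$. The ratio between the two cases approaches 2 as $M$ and $n$ grow. □

Corollary 3 and Corollary 1(4) show that the support constraint cannot be ignored. For unbounded $\kappa$, the robust objective $F$ can be approximated within 2, whereas the regularized objective $\Phi$ cannot be approximated within $2^n$ unless $\mathrm P=\mathrm{NP}$.

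## 6. Conclusion

We have determined how the choice of the norm affects the approximability of distributionally robust total flow time scheduling with dependent jobs. For bounded relative deviation, a randomized polynomial-time scheme exists whenever the $\ell_1$-dimension of the norm is at most logarithmic. Under Hypothesis (G), it exists in no other case. The tractability of the $\ell_1$ formulation found in [19] thus comes from the class of matrices on which that norm is linear. For general covariance matrices, it is the only $\ell_p$ norm without a scheme, unless $\mathrm P=\mathrm{NP}$.

Algorithm 1 has large constants and is meant to classify the problem. The algorithm of Theorem 2 needs only one convex program and one assignment problem, and its ratio is optimal among polynomial-time algorithms that accept arbitrary norms, unless $\mathrm P=\mathrm{NP}$. The exact threshold for the $\ell_1$ norm with $\kappa=1$ remains open; we have shown that it is larger than 1 and at most $3/2$. It is also open whether the scheme can be derandomized for all norms.
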